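# Decentralized Frank-Wolfe without Exact Gradient Consensus Is a Universal Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

Xian, Huang, and Huang (2021) observed that decentralized Frank-Wolfe can settle at a non-stationary point when workers average their local oracle outputs. They suggested that any step which does not commute with addition is similarly at risk. We show that such methods can follow essentially arbitrary dynamics. On every convex body in $\mathbb R^d$, decentralized Frank-Wolfe simulates every flow of dimension $d-1$ to any accuracy, using strongly convex losses whose Hessians agree within a factor $1\pm\delta$. This holds for every $\delta>0$, on every sufficiently large connected network, and with vanishing step sizes. Fixed momentum and invertible gradient gossip do not prevent it. The result is sharp: the method converges when $\delta=0$, and convex losses cannot produce every flow of dimension $d$. Nonconvex local losses can, whatever their average is. We also prove a dichotomy for general update rules. Under mild regularity assumptions, an odd descent map is either linear or simulates every scalar differential equation of order $d-1$ on strongly convex quadratics.

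## Introduction

In decentralized learning, $M$ workers communicate over a graph to solve

$$\min_{x\in\Omega} f(x)=\frac1M\sum_{i=1}^M f_i(x). \tag{1}$$

Many optimizers pass the gradient through a nonlinear map. Examples are the linear minimization oracle of Frank-Wolfe, the sign, the polar factor of Muon, clipping, and biased compression. The simplest decentralized design applies this map locally and averages the resulting models.

Xian, Huang, and Huang (2021) gave a planar example in which this design converges to the wrong point. Their algorithm DQSFW avoids the problem by driving the workers' gradient estimates to consensus. They also predicted that the difficulty extends to other nonlinear updates.

Their example leaves room for a benign interpretation. Perhaps the simple method minimizes a biased objective, as local gradient descent does on quadratics (Charles and Konečný 2020). Perhaps it at least converges when the losses are strongly convex and have similar curvature, or when gradients are mixed for a few rounds. This leads to the question:

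*Which dynamics can a nonlinear decentralized method have when gradient consensus is not exact?*

We show that there is almost no restriction. The **contributions** are as follows.

1. For every convex body, decentralized Frank-Wolfe on strongly convex losses with nearly equal Hessians simulates every flow of dimension $d-1$. The region in which this happens depends only on the body (Theorem 1).
2. Every nonlinear odd descent map, subject to Assumption 1, simulates all scalar differential equations of order $d-1$ on quadratics. Sign, Muon, clipping and top-$k$ simulate all flows of dimension $d-1$ (Theorem 2). This proves a strong form of the prediction above.
3. With nonconvex local losses and any prescribed objective $f$, the averaged oracle approximates any Lipschitz self-map of $\Omega$ (Theorem 3). Neither the dimension $d-1$ nor the condition $\delta>0$ in Theorem 1 can be improved (Theorem 4).

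The mechanism is a narrow valley shared by all losses. Convexity restricts the gradient component along the valley, but leaves the component across it free to vary from point to point. A linear update sees only the average of these cross components, which the valley forces back into balance. A nonlinear update converts their disagreement into motion along the valley, and this motion can be prescribed.

## Notations

$\|\cdot\|$ is the Euclidean norm or its operator norm, and $K^+$ is the closed unit neighborhood of a set $K$. A *convex body* is a compact convex set with the origin in its interior. This loses no generality for Frank-Wolfe, since we may translate and pass to the affine hull. We write $\mathrm{lmo}(g)$ for any fixed selection from $\arg\min_{s\in\Omega}\langle g,s\rangle$.

A *mollifier* is a smooth, compactly supported probability density $\rho$, not necessarily centered. For a map $\phi$, put $\phi_\rho(g)=\int\phi(g+b)\rho(b)\,db$.

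Smooth losses are *$\delta$-similar* if one matrix $A\succ0$ satisfies

$$(1-\delta)A\preceq\nabla^2f_i(x)\preceq(1+\delta)A\qquad\text{for all } i \text{ and } x .$$

For $\delta<1$, such losses are strongly convex and have Lipschitz gradients.

## Related Works

### Nonlinear Local Updates

Wai et al. (2017) obtain convergence of decentralized Frank-Wolfe through gradient tracking. DQSFW uses a gossiped momentum estimator whose weight on new gradients tends to zero. Without such corrections, examples that miss the optimum are known for Frank-Wolfe (Xian, Huang, and Huang 2021; Dadras et al. 2024), signSGD (Karimireddy et al. 2019), and Muon (Takezawa et al. 2025; Zhang et al. 2026). Beznosikov et al. (2023) show that averaged top-1 compression can blow up on three quadratics.

The closest general result is due to Boudou et al. (2026), who prove that only positively affine aggregation always preserves monotonicity. Charles and Rush (2022) show that the update field of federated averaging can be non-conservative. O'Donoghue (2026) exhibits a cycle of heavy-ball Frank-Wolfe at a constant step size. To our knowledge, no earlier work proves universality for the methods studied here.

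| Reference | Update rule | Conclusion |
|---|---|---|
| Xian, Huang, and Huang (2021) | Frank-Wolfe on a disc | wrong limit |
| Takezawa et al. (2025) | local Muon | stalling |
| Beznosikov et al. (2023) | top-1 | blow-up |
| Boudou et al. (2026) | non-affine aggregation | loss of monotonicity |
| This paper | every convex body; nonlinear odd maps | universal dynamics |

Table 1: Known failures and the present result.

### Universal Dynamics

Smale (1976) embedded arbitrary flows in an attracting hypersurface of a competitive system. Vakulenko (2000) used fast and slow variables to realize prescribed vector fields, and Andrade, Frongillo, and Piliouras (2021) proved universality for learning in matrix games. We follow this general strategy. We also use the density argument of Leshno et al. (1993) and, for nonconvex losses, the oscillations of convex integration (Gromov 1986).

## Counterexample

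We first give a small example in which the iterates have no limit at all. It is modeled on three-player matching pennies (Jordan 1993). Let $\Omega=[-1,1]^3$ and, with indices modulo 3, set

$$f_j(x)=\tfrac12(x_j+4x_{j-1})^2+\tfrac12(x_{j-1}-22)^2+\tfrac12(x_{j+1}+2)^2 .$$

These quadratics are strongly convex. Put $p_j=x_j+4x_{j-1}$ and $\sigma_j=\mathrm{sign}(p_j)\in\{\pm1\}$, with the oracle returning vertices. On $\Omega$ we have $\partial_jf_j=p_j$, $\partial_{j-1}f_j<0$ and $\partial_{j+1}f_j>0$. The three oracle outputs therefore average to $-\sigma/3$, and a step of size $\eta_t\in(0,1]$ gives

$$p_j\leftarrow(1-\eta_t)p_j-\eta_t(\sigma_j+4\sigma_{j-1})/3 .$$

Suppose the initial signs are not all equal. Exactly two indices satisfy $\sigma_j\ne\sigma_{j-1}$. They have opposite signs and keep them during the step, so the signs never become equal. Taking the inner product with $\sigma$ shows that the new value of $\|p\|_1$ is at least $(1-\eta_t)\|p\|_1+\eta_t/3$.

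Now let $\sum_t\eta_t=\infty$. Any limit of $p$ would be nonzero, so some $\sigma_j$ would eventually be constant. The recursion then forces $\sigma_{j+1}=-\sigma_j$ eventually. Applying this three times is a contradiction.

## Decentralized Algorithms without Exact Gradient Consensus

We study the following template. The errors $\xi_t^{(i)}$ model small inaccuracies such as rounding and may be zero.

> **Algorithm 1** Local nonlinear updates with gossip
>
> **Input:** update map $\phi$, decay $\lambda\ge0$, $M\times M$ matrices $W,R,Q$, step sizes $\eta_t$, points $x_0^{(i)}$, and $v_{-1}^{(i)}=0$.
>
> For $t=0,1,\dots$, node $i$ computes
>
> 1. $v_t^{(i)}=\sum_jR_{ij}v_{t-1}^{(j)}+\sum_jQ_{ij}\nabla f_j(x_t^{(j)})$
> 2. $u_t^{(i)}=\phi(v_t^{(i)}+\xi_t^{(i)})$
> 3. $x_{t+1}^{(i)}=\sum_jW_{ij}\big[(1-\lambda\eta_t)x_t^{(j)}-\eta_tu_t^{(j)}\big]$

*Decentralized Frank-Wolfe* is the case $\phi=-\mathrm{lmo}$, $\lambda=1$. Line 1 covers:

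- the vanilla method, with $R=0$ and $Q=I$;
- local momentum, with $R=(1-\beta)I$ and $Q=\beta I$;
- $k$ rounds of gradient gossip, with $R=0$ and $Q=W^k$;
- the DQSFW estimator with constant weights and no compression, with $R=(1-\beta)I-\alpha(I-W)$ and $Q=\beta I$.

Let $\bar x_t$ be the network average and $\tau_t=\sum_{s<t}\eta_s$. A *standard run* of Frank-Wolfe has zero errors, arbitrary starting points in $\Omega$, and steps $\eta_t\in(0,1]$ with $\eta_t\to0$ and $\tau_t\to\infty$.

The next definition is a finite-accuracy version of the pseudotrajectories of Benaïm and Hirsch (1996).

**Definition 1.** Let $F$ be a Lipschitz vector field on an $n$-dimensional Euclidean space, with flow $\Phi$, and let $K$ be compact. Algorithm 1 *$\epsilon$-simulates $F$ on $K$* if there are an $n$-dimensional subspace $H\subseteq\mathbb R^d$, a linear map $Y$ from $\mathbb R^d$ to that space which is bijective on $H$, and constants $c,\eta_*>0$ with the following property.

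Start all nodes at any $x_0$ with $Yx_0\in K$ and $\mathrm{dist}(x_0,H)\le\eta_*$. Use any steps $0<\eta_t\le\eta_*$ and any errors of norm at most $\eta_*$. Then, for every node $i$,

$$\big\|Yx_t^{(i)}-\Phi_{c(\tau_t-\tau_s)}(Y\bar x_s)\big\|\le\epsilon\quad\text{whenever } 0\le c(\tau_t-\tau_s)\le1/\epsilon, \tag{2}$$

up to and including the first time $t$ at which $Y\bar x_t\notin K$.

Because $s$ is arbitrary, (2) constrains the run for as long as it remains in $K$.

## Universality Analysis

All proofs are in the Supplementary Material. We use three assumptions.

**Assumption 1.** *(Descent Map) The map $\phi:\mathbb R^d\to\mathbb R^d$ is continuous almost everywhere, $\|\phi(g)\|\le C(1+\|g\|)$, and $\inf_{1/2\le\|g\|\le2}\langle\phi(g),g\rangle>0$.*

The map $-\mathrm{lmo}$ is a subgradient selection of the support function of $-\Omega$. Hence it is bounded and monotone and satisfies Assumption 1.

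**Assumption 2.** *(Spectral Gap) $W$ is symmetric and doubly stochastic, and $\|W-\mathbf 1\mathbf 1^T/M\|<1$.*

**Assumption 3.** *(Incomplete Gradient Consensus) $\|R\|<1$, and $\Pi=(I-R)^{-1}Q$ is invertible with all row and column sums equal to one.*

The four examples above satisfy Assumption 3 for $0<\beta\le1$ and $0\le\alpha\le1/2$, with $W$ invertible in the third. Exact gradient averaging does not, since then $\Pi$ has rank one.

Define the *effective losses* $\tilde f_i=\sum_j\Pi_{ij}f_j$ and the set of possible mean velocities

$$\mathcal D_\nu(x)=\Big\{-\frac1M\sum_i\phi(v_i)-\lambda x\ :\ \|v_i-\nabla\tilde f_i(x)\|\le\nu\Big\}.$$

Define the *nonlinear subspace* $N$ of $\phi$ by

$$N^\perp=\{\ell:\ \langle\ell,\phi\rangle\text{ is affine almost everywhere}\}.$$

Lemma 1 reduces simulation to two inequalities. Lemma 2 removes the discontinuities of $\phi$, Lemma 3 describes its smoothed versions, and Lemma 4 builds the valley.

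**Lemma 1.** *Given $F,K,\epsilon$, there is $\omega>0$ with the following property. Let $Y$ be a surjective linear map and $z$ a linear functional, possibly zero, such that $Y$ is bijective on $H=\ker z$. Suppose the losses are smooth and there are $c,h,\nu>0$ such that, whenever $Yx\in K^+$, $|z(x)|\le h$ and $D\in\mathcal D_\nu(x)$,*

$$\|YD-cF(Yx)\|\le c\omega, \tag{3}$$

$$z(x)\,z(D)\le0\quad\text{if } |z(x)|\ge h/2 . \tag{4}$$

*Then Algorithm 1 $\epsilon$-simulates $F$ on $K$.*

**Lemma 2.** *Fix finitely many mollifiers $\rho_k$, probability weights $p_k$, and $\Lambda,\omega>0$. There are $M_0$ and $\nu>0$ such that, for every $M\ge M_0$, some types $k(i)$ and offsets $b_i$ satisfy*

$$\Big\|\frac1M\sum_{i=1}^M\phi(b_i+g_{k(i)}+\xi_i)-\sum_kp_k\phi_{\rho_k}(g_k)\Big\|\le\omega$$

*for all $\|g_k\|\le\Lambda$ and $\|\xi_i\|\le2\nu$.*

**Lemma 3.** *Let $\rho$ range over all mollifiers.*

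1. *The values $\phi_\rho(0)$ cover a neighborhood of $0$. If $\phi$ is bounded, then $N=\mathbb R^d$.*
2. *The convex set of Jacobians $\mathcal J=\{\nabla\phi_\rho(0)\}$ contains an invertible matrix. For each unit vector $a$, it contains a matrix $J$ with $\langle a,Ja\rangle>0$.*
3. *For all $a$ outside finitely many hyperplanes and all $j\ge0$, the span of the vectors $\partial_a^j\phi_\rho(0)$ contains $N$.*

**Lemma 4.** *Fix a unit vector $a$, the hyperplane $H=a^\perp$, a matrix $S\succ0$ on $H$, and $r,\delta>0$. Let $\psi_k:H\to\mathbb R$ be finitely many functions, either all smooth and compactly supported or all linear. Write*

$$x=r(y+\theta za),\qquad y\in H,\quad z\in\mathbb R .$$

*There is a smooth $\chi$ with $\chi(z)=z$ on $[-1,1]$ and $0\le\chi'\le1$ such that, for all small $\theta>0$, the losses*

$$f_{k,b}(x)=\langle b,x\rangle+r\theta\big[\tfrac12z^2+\chi(z)\psi_k(y)\big]+\tfrac r2\langle y,Sy\rangle \tag{5}$$

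*are $\delta$-similar. In the first case $\chi$ is bounded. In the second, $\chi(z)=z$ and the losses are quadratic. Moreover,*

$$\nabla f_{k,b}(x)=b+\big(z+\chi'(z)\psi_k(y)\big)a+Sy+\theta\chi(z)\nabla\psi_k(y). \tag{6}$$

We now state the main results. The phrase *on every large network* means: there is $M_0$ such that the claim holds for all $M\ge M_0$, all $W,R,Q$ satisfying Assumptions 2 and 3, and all $\delta\in(0,1)$. The losses may depend on these choices.

**Theorem 1.** *(Universality of Frank-Wolfe) For every convex body $\Omega\subset\mathbb R^d$, $d\ge2$, there are a hyperplane $H$, with orthogonal projection $\pi$, and a $(d-1)$-dimensional ball $B\subset H\cap\Omega$ centered at $0$ with the following property. Let $T:H\to B$ be any Lipschitz map and let $\epsilon>0$. On every large network there are $\delta$-similar losses such that:*

1. *Decentralized Frank-Wolfe $\epsilon$-simulates $F(y)=T(y)-y$ on $\pi\Omega$, with $Y=\pi$ and $c=1$.*
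2. *Every standard run satisfies (2) for all sufficiently large $s$.*

*If $\Omega$ is the Euclidean unit ball and $T$ is smooth, there are also $M=4(d-1)$ $\delta$-similar losses for which*

$$\frac1M\sum_i\mathrm{lmo}(\nabla f_i(y))=T(y)\qquad\text{exactly, for all }y\in H\cap\Omega .$$

Any Lipschitz field $F_0$ on a compact subset of $\mathbb R^{d-1}$ fits this form after rescaling space and time. Place the set inside $\frac12B$ and take $T(y)=\mathrm{proj}_B(y+\kappa F_0(y))$ with $\kappa$ small. Feasible runs never leave $\Omega$, so the exit clause of Definition 1 never applies to them.

**Theorem 2.** *(Linear or Universal) Let $d\ge3$, $n=d-1$ and $\lambda\ge0$. Let $\phi$ satisfy Assumption 1, be odd almost everywhere, and not agree almost everywhere with a linear map. Let $F$ be a Lipschitz field on $\mathbb R^n$. Suppose that either*

1. *$N=\mathbb R^d$, or*
2. *$F(y)=(y_2,\dots,y_n,G(y))$, so that $F$ represents an arbitrary scalar equation of order $n$.*

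*Then for every compact $K$ and $\epsilon>0$, on every large network, there are $\delta$-similar **quadratic** losses for which Algorithm 1 $\epsilon$-simulates $F$ on $K$.*

In contrast, if $\phi$ is linear and $\lambda=0$, the mean velocity at consensus is $-\phi(\nabla f)$, a descent direction for $f$.

**Theorem 3.** *(Nonconvex Losses) Let $\Omega$ be any convex body, $f$ any smooth function, $T:\mathbb R^d\to\Omega$ any Lipschitz map, and $\epsilon>0$. On every large network there are smooth losses with average $f$ for which decentralized Frank-Wolfe $\epsilon$-simulates $T(x)-x$ on all of $\Omega$, with $Y=I$ and $c=1$. Every standard run satisfies (2) for all sufficiently large $s$.*

**Theorem 4.** *(Sharpness) Consider decentralized Frank-Wolfe on any convex body, under Assumptions 2 and 3.*

1. *If the losses are $0$-similar, all standard runs converge to the same point.*
2. *If the losses are smooth and convex and $\Pi$ has nonnegative entries, the method does not $\frac1{10}$-simulate $F(y)=y$ on the unit ball of $\mathbb R^d$.*

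**Corollary 1.** *Let $d\ge3$. For Frank-Wolfe on any convex body, and for any map in Theorem 2, on every large network there are $\delta$-similar losses with the following property. From a nonempty open set of common starting points, every sufficiently small, non-summable step sequence gives bounded iterates that do not converge. For Frank-Wolfe, the diameter of their limit set is at least a positive constant depending only on $\Omega$.*

**Remark 1.** Theorem 1 applies to the uncompressed DQSFW estimator with any constant weight $\beta>0$, however small. It also applies to any fixed number of invertible gossip rounds. These measures do not shrink the ball $B$.

**Remark 2.** These are worst-case results. The common Hessian is ill-conditioned, and $M_0$ depends on the target and the accuracy. There is no conflict with error bounds in terms of gradient heterogeneity: inside the valley, the global gradient need not exceed the workers' disagreement. In Theorem 2, the simulated region can have any size when $\lambda=0$, but is taken small when $\lambda>0$.

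## Applications

### Trace-Norm and Spectral-Norm Constraints

Xian, Huang, and Huang (2021) use these two bodies for matrix completion and model compression. Both are symmetric, so Theorems 1, 2(1) and 3 apply to them. On the spectral ball, Algorithm 1 with local momentum is decentralized Muon with exact orthogonalization, with or without weight decay (see Pethick et al. 2025). On the cube it is sign descent.

### Compression, Clipping and Adam

Normalization and clipping are bounded and odd, so Theorem 2(1) applies by Lemma 3.

For the scaled sign $\phi(g)=\|g\|_1\mathrm{sign}(g)/d$, the function $\langle\ell,\phi\rangle$ jumps across $g_j=0$ unless $\ell_j=0$. For top-$k$ with $1\le k<d$, its gradient is the restriction of $\ell$ to the selected coordinates, which is constant only if $\ell=0$. Thus $N=\mathbb R^d$ in both cases.

Finally, consider local Adam with fixed moment parameters and stabilizer $\varepsilon_0>0$. Both moments are stable linear filters of slowly varying inputs. As in the proof of Lemma 1, the update differs from the coordinatewise map $\phi(g)=g/(|g|+\varepsilon_0)$ by $O(\eta_*)$ plus a geometric transient. The proof of Theorem 2 verifies (3) and (4) with a positive margin, so conclusion (1) extends to this method.

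## Conclusion

Without exact gradient consensus, a nonlinear decentralized method need not converge to any point, biased or otherwise. Arbitrarily small differences in curvature let it follow prescribed dynamics on strongly convex losses. For Frank-Wolfe, convexity removes exactly one dimension of this freedom. It remains open whether a number of workers depending only on $d$ suffices for every convex body.

## Supplementary Material

### A. Proofs of the Lemmas

**Proof of Lemma 1.** Let $L_F$ be a Lipschitz constant of $F$, and set $\omega=\frac12\epsilon^2\exp(-L_F/\epsilon)$. The set $\mathcal C=\{x:Yx\in K^+,\ |z(x)|\le h\}$ is compact. Constants below may depend on the instance, but not on $t$ or $\eta_*$.

Suppose that, up to the current time, the averages lie in $\mathcal C$ and all nodes are within distance one of their average. Then the gradients are bounded. Since $\|R\|<1$, so are the estimates $v_t^{(i)}$ and the updates. The Frobenius norm $\Delta_t$ of the disagreement satisfies

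$$\Delta_{t+1}\le\|W-\mathbf 1\mathbf 1^T/M\|\,\Delta_t+O(\eta_*).$$

By induction, $\Delta_t=O(\eta_*)\le1$ as long as the averages stay in $\mathcal C$.

Stack the errors $v_t^{(i)}-\nabla\tilde f_i(\bar x_t)$ as the rows of $E_t$. The identity $\Pi=R\Pi+Q$ gives $E_t=RE_{t-1}+O(\eta_*)$, so

$$E_t=O(\|R\|^t+\eta_*). \tag{7}$$

Write $\bar x_{t+1}=\bar x_t+\eta_tD_t$. By (7), for small $\eta_*$ we have $D_t\in\mathcal D_\nu(\bar x_t)$ after a number $t_0$ of steps that does not depend on $\eta_*$. During the first $t_0$ steps the average moves by $O(\eta_*)$.

Afterwards, each step changes $z$ by $O(\eta_*)$. By (4), it cannot increase $|z|$ when $h/2\le|z|\le h$. Hence the average stays in $\mathcal C$ up to and including the first exit of $Y\bar x_t$ from $K$.

By (3), $Y\bar x_t$ performs Euler steps for $F$ with lengths $c\eta_t$ and velocity errors at most $\omega$. On a time window of length $1/\epsilon$, Grönwall's inequality bounds its distance from the flow by

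$$(\omega/\epsilon+O(\eta_*))\exp(L_F/\epsilon)=\epsilon/2+O(\eta_*).$$

Adding the disagreement proves (2). ∎

For a standard Frank-Wolfe run, all iterates lie in $\Omega$. The same recursions, with $O(\eta_*)$ replaced by terms tending to zero, give

$$\Delta_t\to0,\qquad E_t\to0 . \tag{8}$$

**Proof of Lemma 2.** Choose a bounded sequence $(k(i),b_i)$ whose empirical laws converge weakly to $p_k\rho_k(b)\,db$. Almost every independent sample has this property.

If the claim fails for this sequence, there are violations along which $M\to\infty$ and $\max_i\|\xi_i\|\to0$. Passing to a subsequence, each $g_k$ converges. The empirical laws of $b_i+g_{k(i)}+\xi_i$ then lie in a fixed compact set and converge weakly to the corresponding mixture of shifted mollifiers. This limit is absolutely continuous, and $\phi$ is locally bounded and continuous almost everywhere. Both terms in the claimed inequality therefore have the same limit, a contradiction. ∎

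**Proof of Lemma 3.** Let $\rho_0$ be a sufficiently narrow mollifier around the origin. By Assumption 1, there is $c_0>0$ with $\langle\phi_{\rho_0}(g),g\rangle\ge c_0$ on the unit sphere. Translates of mollifiers are mollifiers, so values and derivatives of $\phi_{\rho_0}$ at any point are available at $0$.

(1) For $\|u\|<c_0$, the field $\phi_{\rho_0}-u$ points outward on the sphere, so it has a zero by Brouwer's theorem. If $\phi$ is bounded, an affine component $\langle\ell,\phi\rangle$ is constant. The first assertion then forces $\ell=0$.

(2) The image of $\phi_{\rho_0}$ has interior, so Sard's theorem gives an invertible Jacobian. The function $t\mapsto\langle a,\phi_{\rho_0}(ta)\rangle$ is negative at $-1$ and positive at $1$. Its derivative is therefore positive somewhere.

(3) Each $\langle\ell,\phi\rangle$ is a tempered distribution. For a frequency $q\ne0$, let $L_q$ be the subspace of those $\ell$ for which its Fourier transform vanishes near $q$. A distribution with Fourier support in $\{0\}$ is a polynomial, and here linear growth makes it affine. Thus $\bigcap_{q\neq0} L_q=N^\perp$. By finite dimensionality, finitely many frequencies $q_1,\dots,q_m$ give the same intersection.

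Take $a$ orthogonal to none of them. If $\ell$ annihilates every $\partial_a^j\phi_\rho(0)$, then $\partial_a^j\langle\ell,\phi\rangle=0$ as a distribution, because mollifiers span the test functions. The Fourier support then lies in $a^\perp$. Hence $\ell\in\bigcap_iL_{q_i}=N^\perp$. ∎

**Proof of Lemma 4.** Differentiation gives (6). In the variables $z$ and $y'=\theta^{-1/2}S^{1/2}y$, the function $f_{k,b}/(r\theta)$ equals a linear term plus

$$\tfrac12z^2+\tfrac12\|y'\|^2+\chi(z)\,\psi_k(\theta^{1/2}S^{-1/2}y').$$

The Hessian blocks of the last term have norms $|\chi''\psi_k|$, $O(\sqrt\theta\,|\chi'|\|\nabla\psi_k\|)$ and $O(\theta|\chi|\|\nabla^2\psi_k\|)$.

For linear $\psi_k$ and $\chi(z)=z$, the first and third vanish. For compactly supported $\psi_k$, let $\chi(0)=0$ and let $\chi'$ be a bump equal to one on $[-1,1]$, wide enough that $|\chi''\psi_k|\le\delta/2$. In both cases the Hessian is within $\delta$ of the identity, everywhere, once $\theta$ is small. The change of variables is linear and common to all losses, which proves similarity. ∎

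### B. Proofs of the Theorems

It suffices to construct the effective losses, since we can then set $f_i=\sum_j(\Pi^{-1})_{ij}\tilde f_j$. This preserves their average and the property of being quadratic. The rows of $\Pi^{-1}$ sum to one, so $\delta'$-similarity becomes $\delta$-similarity when

$$\delta'=\delta\Big/\max_i\sum_j|(\Pi^{-1})_{ij}|.$$

In the constructions below, $M_0$ is fixed before $\delta'$ is used.

**Proof of Theorem 1.**

*Step 1: the ball.* By Lemma 3, there are a unit vector $a$ and finitely many mollifiers such that the curves $\gamma_k(t)=\phi_{\rho_k}(ta)$ have derivatives $\gamma_k'(0)$ spanning $\mathbb R^d$. By Lemma 3(1), we may add one more curve whose value at $0$ is a small negative multiple of $\sum_k\gamma_k(0)$. We obtain positive probability weights with $\sum_kp_k\gamma_k(0)=0$.

Monotonicity of $\phi$ gives $\langle a,\gamma_k'\rangle\ge0$ everywhere. The spanning property then gives $\sum_kp_k\langle a,\gamma_k'(0)\rangle>0$.

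The map $(t_k)\mapsto\sum_kp_k\gamma_k(t_k)$ is a submersion at $0$. It has a smooth local right inverse $\Psi$ with $\Psi(0)=0$. Choose a closed ball around $0$, inside $\Omega$ and inside the domain of $\Psi$, on which

$$|\Psi_k|\le\tfrac14,\qquad\sum_kp_k\langle a,\gamma_k'(\Psi_k)\rangle>0 .$$

Let $B$ be its intersection with $H=a^\perp$. Nothing so far depends on $T$ or $\epsilon$.

*Step 2: the averaged field.* Let $K=\pi\Omega$ and take $\omega$ from Lemma 1. By mollifying and cutting off, choose a smooth, compactly supported $T_1:H\to B$ within $\omega/3$ of $T$ on $K^+$. Put

$$\psi_k(y)=\Psi_k(-T_1(y)),\qquad V(z,y)=\sum_kp_k\gamma_k(z+\psi_k(y)).$$

Then $V(0,y)=-T_1(y)\in H$. The function $\langle a,V(z,y)\rangle$ is nondecreasing in $z$ and has positive derivative at $z=0$. By compactness, there are $h\in(0,\frac12]$ and $\mu>0$ such that, for $y\in K^+$,

$$\|V(z,y)+T_1(y)\|\le\omega/3\quad\text{if }|z|\le h,$$

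$$\mathrm{sign}(z)\langle a,V(z,y)\rangle\ge2\mu\quad\text{if }|z|\ge h/2 .$$

*Step 3: the workers.* Apply Lemma 2 with $\Lambda=1$ and accuracy $\min\{\mu,\omega/3\}$. Let $\tilde f_i=f_{k(i),b_i}$ from (5), with $r=1$. Choose $S$ and then $\theta$ so small that these losses are $\delta'$-similar and the last two terms of (6) have total norm at most $\nu$ for all $y\in K^+$ and all $z$.

For $|z|\le h$, every $D\in\mathcal D_\nu(x)$ now satisfies

$$\|D+V(z,y)+x\|\le\min\{\mu,\omega/3\}.$$

Projecting onto $H$ gives (3) with $Y=\pi$ and $c=1$. Since $\langle a,x\rangle=\theta z$, projecting onto $a$ gives

$$\mathrm{sign}(z)\langle a,D\rangle\le-\mu \tag{9}$$

for $h/2\le|z|\le h$. This implies (4), and Lemma 1 proves part 1.

*Step 4: arbitrary starting points.* For $z\ge h$ we have

$$z+\chi'(z)\psi_k(y)\ge h+\psi_k(y).$$

This is immediate for $z\le1$. For $z>1$, the left side is at least $3/4$ and the right side is at most $3/4$. Since $\langle a,\phi\rangle$ is nondecreasing along $a$, (9) extends to all $z\ge h$. By the same argument it extends to $z\le-h$.

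By (8), a standard run eventually has $D_t\in\mathcal D_\nu(\bar x_t)$. Inequality (9) and $\tau_t\to\infty$ bring it into $|z|\le h$, where it remains once the steps are small. The Grönwall estimate of Lemma 1 proves part 2.

*Step 5: the Euclidean ball.* Here $\phi(g)=g/\|g\|$. Take an orthonormal basis $(e_j)$ of $H$ and the $M=4(d-1)$ offsets $b_k=\pm e_j\pm a$. The map

$$(t,g)\mapsto\frac1M\sum_k\phi(b_k+t_ka+g)$$

is smooth near the origin and vanishes there. Its partial derivatives in $t$ are positive multiples of $a\pm e_j$, so they span $\mathbb R^d$. The implicit function theorem gives a smooth $t=\Psi(u,g)$ at which the map equals $u$, for all small $u$ and $g$.

Shrink $B$ accordingly and take $S$ small. Set $\psi_k(y)=\Psi_k(-T(y),Sy)$ near $H\cap\Omega$, cut off farther out. At $z=0$, (6) equals $b_k+\psi_k(y)a+Sy$ exactly. This gives the stated identity. ∎

**Proof of Theorem 2.** Write $\check\rho(b)=\rho(-b)$. Oddness gives

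$$\phi_{\check\rho}(g)=-\phi_\rho(-g). \tag{10}$$

Averaging $\rho$ with $\check\rho$ shows that each matrix in $\mathcal J$ comes from a mollifier with $\phi_\rho(0)=0$.

*Step 1: a stabilizing group of workers.* Since $\phi$ is odd and nonlinear, there is a nonzero $v\in N$. Take an invertible $J_0\in\mathcal J$. Choose a unit vector $a$ as in Lemma 3(3), with $J_0a$ not parallel to $v$. Take $J_1\in\mathcal J$ with $\langle a,J_1a\rangle>0$.

For all small $s>0$, the matrix $J=(1-s)J_1+sJ_0$ is invertible, $Ja$ is not parallel to $v$, and $\langle a,Ja\rangle>0$. Indeed, the first two conditions fail only at roots of nonzero polynomials in $s$, and the third is open. Let $\rho_*$ satisfy $\phi_{\rho_*}(0)=0$ and $\nabla\phi_{\rho_*}(0)=J$.

Put $w=Ja$ and $H=a^\perp$, and let $P$ project onto $H$ along $w$. Then $Pv\ne0$. The map $\hat J=PJ|_H$ is invertible, because $PJy=0$ forces $y$ to be parallel to $a$.

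*Step 2: representing the target.* We find $S\succ0$ on $H$, an isomorphism $L:H\to\mathbb R^n$, and a continuous $U:H\to N$ such that

$$-LP\big(JSy+U(y)\big)=F(Ly). \tag{11}$$

In case 1, take $S=I$, any isometry $L$, and $U(y)=-Jy-L^{-1}F(Ly)$.

In case 2 we use two standard facts (Sontag 1998). A pair $(A_0,b)$ is *controllable* if $\det[b,A_0b,\dots,A_0^{n-1}b]\ne0$. First, this fails exactly when a complex left eigenvector of $A_0$ annihilates $b$. Second, a real controllable pair has coordinates in which $b=e_n$ and $(A_0y)_j=y_{j+1}$ for $j<n$.

If $(-\hat JS,Pv)$ is not controllable for a complex symmetric $S$, then

$$S\hat J^T\ell=\mu\ell,\qquad\ell^TPv=0$$

for some $\ell\ne0$ and $\mu\in\mathbb C$. For fixed $(\ell,\mu)$, these are $n$ independent linear conditions on $S$, because $\hat J^T\ell\ne0$. Up to scaling $\ell$, such pairs have $(n-2)+1=n-1$ parameters. The exceptional matrices therefore lie in a set of codimension at least one.

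The controllability determinant is thus a nonzero polynomial in $S$, and it is nonzero at some real $S\succ0$. Let $L$ give the coordinates just described. Then $F(Ly)+L\hat JSy=u(y)e_n$ for a continuous scalar function $u$, and $U=-uv$ satisfies (11).

*Step 3: approximating $U$.* Consider the finite sums

$$U_1(y)=\sum_kc_k\,\phi_{\rho_k}(\langle u_k,y\rangle a),\qquad c_k>0,\ u_k\in H. \tag{12}$$

By (10), they form a linear space. Differentiating $\phi_\rho(s\langle u,y\rangle a)$ in $s$ at zero shows that its closure, for uniform convergence on compact sets, contains

$$\langle u,y\rangle^j\,\partial_a^j\phi_\rho(0)\qquad\text{for all }j,u,\rho .$$

Powers of linear forms span the polynomials. By Lemma 3(3) and the Stone–Weierstrass theorem, the closure contains every continuous $N$-valued function, including $U$.

*Step 4: the workers.* Take $\omega$ from Lemma 1. Put $K_1=L^{-1}((K^+)^+)$ and $\omega'=\min\{1,\omega/(3\|LP\|)\}$. Choose $\zeta_0$ with

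$$\tfrac12\zeta_0\langle a,w\rangle\ge2+\max_{y\in K_1}|\langle a,JSy+U(y)\rangle|. \tag{13}$$

Choose $U_1$ of the form (12) within $\omega'/4$ of $U$ on $K_1$.

For $\alpha>0$, let $Z=1+\alpha\sum_kc_k$. Type $*$ has weight $1/Z$, mollifier $\rho_*$ and $\psi_*=0$. Type $k$ has weight $\alpha c_k/Z$, mollifier $\rho_k$ and $\psi_k(y)=\langle u_k,y\rangle$. Use the quadratics (5) with $\alpha S$ in place of $S$.

For $z=\alpha\zeta$, $|\zeta|\le\zeta_0$ and $y\in K_1$, the weighted sum of smoothed updates is

$$\frac1Z\Big[\phi_{\rho_*}(za+\alpha Sy)+\alpha\sum_kc_k\phi_{\rho_k}\big((z+\psi_k(y))a+\alpha Sy\big)\Big]
=\frac\alpha Z\big[\zeta w+JSy+U_1(y)+O(\alpha)\big].$$

Make the remaining choices in this order:

1. Fix $\alpha$ so that the $O(\alpha)$ term is at most $\omega'/4$, and put $h=\alpha\zeta_0$.
2. Apply Lemma 2 with accuracy $\alpha\omega'/(4Z)$, taking $\Lambda$ to bound the displayed arguments. This fixes $M_0$ and $\nu$.
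3. Choose $r$ so that $\lambda\|x\|\le\alpha\omega'/(4Z)$ on this region for all $\theta\le1$.
4. Take $\theta$ small enough for $\delta'$-similarity and for the last term of (6) to have norm at most $\nu$.

Every $D\in\mathcal D_\nu(x)$ on this region then has the form

$$D=-\frac\alpha Z\big[\zeta w+JSy+U(y)+E\big],\qquad\|E\|\le\omega' . \tag{14}$$

Let $Y=LP/r$ and $c=\alpha/(Zr)$. We have $Yx=Ly+O(\theta)$. After decreasing $\theta$, the conditions $Yx\in K^+$ and $|z|\le h$ imply $y\in K_1$ and $\|F(Yx)-F(Ly)\|\le\omega/3$.

Since $Pw=0$, equations (11) and (14) give $\|YD-cF(Yx)\|\le2c\omega/3$. Equations (13) and (14) give $\mathrm{sign}(z)\langle a,D\rangle\le-\alpha/Z$ for $h/2\le|z|\le h$. Thus (3) and (4) hold, and Lemma 1 applies. ∎

**Proof of Theorem 3.** Take $\omega$ from Lemma 1 with $K=\Omega$. By Straszewicz's theorem, $\Omega$ is the closed convex hull of its exposed points. A partition of unity therefore gives exposed points $s_1,\dots,s_m$ and smooth weights $p_k(x)$, bounded away from zero and summing to one, with

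$$\Big\|\sum_kp_k(x)s_k-T(x)\Big\|\le\omega/2\quad\text{on }\Omega^+ .$$

Let $s_k$ be the unique minimizer of $\langle b_k,\cdot\rangle$ on $\Omega$. For $k\ge2$, set $q_k=p_k/(p_1+\dots+p_k)$.

For small $\mu>0$, choose smooth functions $\kappa_k(x,t)$, 1-periodic in $t$, equal to $1$ on $[\mu,q_k(x)-\mu]$ and to $0$ on $[q_k(x),1-\mu]$. A negative bump in $(1-\mu,1)$ makes their mean zero. Then $\Theta_k(x,t)=\int_0^t\kappa_k(x,s)\,ds$ is also periodic.

Let each phase $\vartheta_k$ range over a uniform grid of $\lceil1/\mu\rceil$ points in $[0,1)$, and define

$$\tilde f_\vartheta(x)=\langle b_1,x\rangle+\theta\sum_{k=2}^m\Lambda^k\,\Theta_k\big(x,\vartheta_k+\langle b_k,x\rangle/\theta\big).$$

For fixed $\mu$ and $\Lambda$, uniformly on $\Omega^+$,

$$\nabla\tilde f_\vartheta=b_1+\sum_{k\ge2}\Lambda^k\kappa_kb_k+O(\theta).$$

Fix $x$ and choose the phases independently and uniformly. Each $\kappa_k$ equals $1$ with probability $q_k(x)+O(\mu)$ and $0$ with probability $1-q_k(x)+O(\mu)$. When all values lie in $\{0,1\}$, call the largest index with value $1$ the leader, or call $1$ the leader if there is none. Index $k$ leads with probability

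$$q_k\prod_{j>k}(1-q_j)+O(m\mu)=p_k+O(m\mu),\qquad q_1:=1 .$$

Choose $\mu$ small, then $\Lambda$ large, then $\theta$ and $\nu$ small. When $k$ leads, every vector within $\nu$ of the gradient has direction as close to $b_k$ as desired. Its oracle output is then close to $s_k$, by uniqueness and compactness. So the oracle averaged over phases is within $3\omega/4$ of $T(x)$, uniformly on $\Omega^+$ and over these perturbations.

Distribute the phase vectors as evenly as possible among $M-1$ workers. Give the last worker the effective loss $Mf-\sum_{i<M}\tilde f_i$. Rounding and this worker change the averaged oracle by $O(1/M)$. Hence (3) holds for large $M$, with $Y=I$, $c=1$ and $z=0$. Lemma 1 and (8) give both claims. ∎

**Proof of Theorem 4.**

(1) Here $\nabla\tilde f_i(x)=Ax+b_i$ with $A\succ0$. By Kakutani's theorem, there is $x^*=\frac1M\sum_is_i^*$, where each $s_i^*$ minimizes $\langle Ax^*+b_i,\cdot\rangle$ on $\Omega$. Let $s_t^{(i)}=\mathrm{lmo}(v_t^{(i)})$, with average $\bar s_t$. Optimality gives

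$$\langle v_t^{(i)}-Ax^*-b_i,\ s_t^{(i)}-s_i^*\rangle\le0 .$$

Averaging and using (8), we get $\langle A(\bar x_t-x^*),\bar s_t-x^*\rangle\le o(1)$. Since $\bar x_{t+1}=(1-\eta_t)\bar x_t+\eta_t\bar s_t$,

$$\|\bar x_{t+1}-x^*\|_A^2\le(1-\eta_t)\|\bar x_t-x^*\|_A^2+o(\eta_t),$$

where $\|x\|_A^2=\langle x,Ax\rangle$. Because $\tau_t\to\infty$, the average converges to $x^*$. By (8), so does every node.

(2) Suppose the simulation exists. Draw the errors independently from a mollifier $\rho$ supported in the ball of radius $\eta_*$, and let a constant step size $\eta$ tend to zero. Over a bounded time interval, the accumulated centered noise has variance $O(\eta)$. By (7) and Grönwall's inequality, the average converges in probability to the flow of

$$X(x)=-\frac1M\sum_i\phi_\rho(\nabla\tilde f_i(x))-x .$$

Each $\tilde f_i$ is convex, and $\phi_\rho$ is the gradient of a smooth convex function. The product of two positive semidefinite matrices has nonnegative trace, so

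$$\mathrm{div}\,X=-\frac1M\sum_i\mathrm{tr}\big(\nabla\phi_\rho\,\nabla^2\tilde f_i\big)-d<0 .$$

The time-$1/c$ map $\Xi$ of this flow, written in the coordinates $Y$, therefore decreases volume.

On the other hand, runs starting with $\|Yx_0\|\le1/4$ do not exit the unit ball before that time, since $\mathrm e/4+1/10<1$. So (2) gives $\|\Xi(y)-\mathrm ey\|\le1/10$ for $\|y\|\le1/4$. For $\|q\|\le1/2$, the map $y\mapsto(q+\mathrm ey-\Xi(y))/\mathrm e$ sends this ball into itself, and a fixed point satisfies $\Xi(y)=q$. Thus the image of the ball of radius $1/4$ contains the ball of radius $1/2$, a contradiction. ∎

**Proof of Corollary 1.** Consider the scalar equation of order $d-1$ which says that $(\frac{d}{dt}+1)^{d-3}y$ solves the van der Pol equation. It is an oscillator followed by a stable linear filter, so it has an asymptotically stable periodic orbit $\mathcal O$. Cut off the nonlinearity far from $\mathcal O$. The resulting field fits Theorem 2(2), and after rescaling it fits Theorem 1. In both cases we may assume that $K$ contains a neighborhood of $\mathcal O$.

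Choose $\mu>0$ and a time $T_0$ such that every trajectory starting within $\mu$ of $\mathcal O$:

- stays in a fixed compact subset of the interior of $K$;
- has diameter at least $\frac12\mathrm{diam}\,\mathcal O$ on $[0,T_0]$;
- lies within $\mu/2$ of $\mathcal O$ at all times after $T_0$.

Apply the relevant theorem with $\epsilon$ sufficiently small. Divide the run into consecutive windows whose simulated lengths lie in $[T_0,T_0+1]$. There are infinitely many, since $\tau_t\to\infty$.

By (2) and induction, a run starting within $\mu$ of $\mathcal O$ never exits $K$ and begins every window within $\mu$ of $\mathcal O$. In each window its image under $Y$ has diameter at least $\frac14\mathrm{diam}\,\mathcal O$, so it does not converge. The iterates are bounded by the proof of Lemma 1. For Frank-Wolfe, $Y=\pi$ and the size of $\mathcal O$ depends only on $B$. ∎
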